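\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ub}{\overline{U}}
\newcommand{\cth}{c_{\mathrm{th}}}
\newcommand{\coff}{c_{\mathrm{off}}}
\newcommand{\gmin}{\gamma_{\min}}
\newcommand{\gmax}{\gamma_{\max}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of the Three Regimes of Fair Data Acquisition\\ Under Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform that wants data from privacy-conscious users can offer them a share of the utility the data creates, divided by the Shapley value. Kang, Pedarsani and Ramchandran found that the optimal share has three regimes. As privacy sensitivity grows, the platform first buys everyone's data, then lets users randomize, and finally stops paying. This paper gives a shorter proof, which never solves for the users' response to a given share. The cheapest way to obtain any fixed behavior has a cost proportional to the sensitivity, and the regimes follow by comparing straight lines. The proof also corrects the upper boundary of the middle regime: the published value is right exactly when the all-private outcome has zero utility. When the private option is to send no data, we find that the two boundaries are the marginal values of the last user and of the first.
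\end{abstract}

\section{Introduction}
Many online services let users decide how much of their data to reveal, and reward those who reveal more. Take a service with two settings:
\begin{enumerate}[label=\roman*),topsep=2pt,itemsep=1pt]
\item A private setting, under which the platform learns little or nothing.
\item A sharing setting, which is worth more to the platform and costs the user $c$ in lost privacy.
\end{enumerate}
The platform returns a fraction $\alpha$ of its utility to the users and must divide it fairly. A larger $\alpha$ attracts more data but leaves the platform less of the proceeds. Which $\alpha$ should it choose?

\citet{kang} answer this in their Theorem~3, the three-regime theorem announced in their abstract. Their first two theorems adapt the Shapley value to privacy levels, and the third determines how a platform bound by that notion of fairness behaves. The third is our subject.

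The original proof computes the users' equilibrium as a function of $\alpha$ and substitutes it into the objective. We fix the users' behavior instead and ask what it costs. This takes one division, and it makes the objective affine in $c$.

\subsection{Related Work}
\paragraph{Fairness} The payment rule is the value of \citet{shapley}. It was applied to data by \citet{ghorbani} and \citet{jia}, and to data with privacy levels by \citet{kang}. The argument in the appendix of the last paper is the only earlier proof of the three-regime theorem that we know of.

\paragraph{Optimal Data Acquisition} In \citet{ghosh} and \citet{fallah}, users report their sensitivities and a mechanism assigns privacy levels and payments. \citet{bassily} study coalitions whose members pick their own levels. These models do not require Shapley payments.

\paragraph{Economics} Our method comes from contract theory. Finding the cheapest contract for each action, and then optimizing over actions, is the approach of \citet{grossman}. The closest use of it is by \citet{babaioff}, who price a mixed equilibrium of a team through the agents' indifference conditions (their Claim~2.1) and show that the optimum varies monotonically with the principal's value (their Lemma~2.2). \citet{dutting} analyze linear contracts through upper envelopes of lines. The idea behind our closed form, that random entry leaves entrants no surplus and so equates profit with welfare, appears for auctions in \citet{levin}. Our contribution is to apply these ideas to the fair acquisition problem.

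\subsection{Main Contributions}
\begin{itemize}[itemsep=3pt]
\item We prove the three-regime theorem (Theorem~\ref{thm:main}) for any number of users and any two privacy levels, including the published formula for the lower threshold. The whole proof is Appendix~\ref{app:main}, and it uses no outside result.
\item We determine the exact upper threshold. It agrees with the published one when the all-private outcome has zero utility. Otherwise the published middle regime is too wide, and Section~\ref{sec:counter} gives an example where it is in fact empty.
\item When private users send no data, Proposition~\ref{prop:closed} gives both thresholds in closed form and shows that the optimum in the middle regime is unique.
\end{itemize}

\paragraph{Notation} Vectors are boldface and $[N]=\{1,\dots,N\}$. For $S\subseteq[N]$, the vector $\brho_S$ agrees with $\brho$ on $S$ and is zero elsewhere. We write $\Ub(p)$ for the expected utility that \citet{kang} call $U(p)$.

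\section{Problem Setting}
\subsection{Privacy Levels and Utility Functions}
We work in the model of \citet[Section~5]{kang}. Each of $N\ge2$ users picks a level $\rho_i\in\mathcal E=\{\rho_1',\rho_2'\}$, where $0\le\rho_1'<\rho_2'$. A user at $\rho_1'$ is \emph{private}. A user at $\rho_2'$ \emph{shares}, and bears a cost $c\ge0$ called the privacy sensitivity. Level $0$ stands for no data. The platform's utility $U:\{0,\rho_1',\rho_2'\}^N\to\mathbb R_{\ge0}$ is symmetric in the users, with $U(\mathbf 0)=0$.

\subsection{Fair Payments}
The platform chooses a \emph{share} $\alpha\in[0,1]$ and pays user $i$ the amount $\alpha\phi_i(\brho)$, where
\begin{equation}\label{eq:phi}
\phi_i(\brho)=\sum_{S\subseteq[N]\setminus\{i\}}w_S\bigl(U(\brho_{S\cup\{i\}})-U(\brho_S)\bigr),
\qquad w_S=\frac1N\binom{N-1}{|S|}^{-1}.
\end{equation}
One may take \eqref{eq:phi} as the definition of fairness, or derive it from the axioms as follows.

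\begin{proposition}[\citealp{shapley}; \citealp{kang}, Theorem~2]\label{prop:shapley}
Fix $\brho$ and $\alpha$. Among rules that assign payments to every real-valued $U$ with $U(\mathbf 0)=0$, the rule $\alpha\phi$ is the only one with these properties:
\begin{enumerate}[label=\roman*),topsep=2pt,itemsep=1pt]
\item Users who are interchangeable in the game $S\mapsto U(\brho_S)$ are paid equally, and a user who never changes its value is paid nothing.
\item The payments add up to $\alpha U(\brho)$.
\item The payments are additive in $U$.
\end{enumerate}
\end{proposition}
Appendix~\ref{app:shapley} recalls Shapley's argument for completeness.

\subsection{The Data Acquisition Problem}
Let each user be private with probability $p$, independently of the others. Define
\[
\Ub(p)=\E\,[U(\brho)],\qquad
\gamma(p)=\E\,[\phi_i(\rho_2';\brho_{-i})-\phi_i(\rho_1';\brho_{-i})],
\]
where $\brho_{-i}$ lists the levels of the users other than $i$. Both functions are polynomials in $p$, and by symmetry $\gamma$ does not depend on $i$. Let $\gmin$ and $\gmax$ be the extreme values of $\gamma$ on $[0,1]$.

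Each user maximizes expected payment minus privacy cost. We say that $\alpha$ \emph{sustains} $p$ if it is a Nash equilibrium under $\alpha$ for all users to play $p$. The platform solves
\begin{equation}\label{eq:problem}
\max_{\alpha,\,p\in[0,1]}\ (1-\alpha)\,\Ub(p)\qquad\text{subject to $\alpha$ sustaining $p$.}
\end{equation}

\subsection{Model Limitations}
As in the original theorem, the sensitivity is common to all users and known to the platform, the share does not depend on $\brho$, and equilibria are symmetric. The sign convention $U\ge0$ is implicit in \citet{kang}. Without it, the platform could gain by choosing $\alpha=1$ and passing a loss on to the users.

\section{Fairness Constraints: The Three Regimes}
For $\brho\in\mathcal E^N$ and $i\notin S$, let $\Delta_iU(\brho_S)$ be the utility when $i$ joins $\brho_S$ at level $\rho_2'$, minus the utility when $i$ joins at level $\rho_1'$. We use the two assumptions of \citet{kang}. They print strict inequalities even for ties, and we read these as strict only when there is no tie.

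\begin{assumption}[Monotonicity]\label{as:mono}
$\Delta_iU(\brho_S)>0$ for all $\brho\in\mathcal E^N$ and $i\notin S$.
\end{assumption}

\begin{assumption}[Diminishing returns]\label{as:dim}
For fixed $S$ and $i\notin S$, the gain $\Delta_iU(\brho_S)$ is strictly increasing in the number of private users in $S$.
\end{assumption}

The proof shows that the least total payment that sustains $p$ is $cK(p)$, where
\[
K(p)=\Ub(p)/\gamma(p)\quad\text{for }p<1,\qquad K(1)=0.
\]
The thresholds compare a change in utility with the corresponding change in $K$:
\begin{equation}\label{eq:thresholds}
\cth=\inf_{0<p\le1}\frac{\Ub(0)-\Ub(p)}{K(0)-K(p)},
\qquad
\coff=\sup_{0\le p<1}\frac{\Ub(p)-\Ub(1)}{K(p)-K(1)}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:mono} and~\ref{as:dim}, problem \eqref{eq:problem} has an optimal pair $(\alpha^*,p^*)$, and:
\begin{enumerate}[topsep=3pt,itemsep=3pt]
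\item If $c>\coff$, and in particular if $c>\gmax$, then $\alpha^*=0$ is optimal and every optimal pair has $p^*=1$.
\item If $\cth<c<\coff$, then every optimal pair has $0<p^*<1$ and $p^*\in\gamma^{-1}(c/\alpha^*)$. Thus $\alpha^*$ is a best share on the curve $\gamma(p)=c/\alpha$, and it is the least share that sustains $p^*$.
\item If $c<\cth$, then $p^*=0$ and $\alpha^*=c/\gmin$, the least share that sustains $p=0$.
\end{enumerate}
The thresholds satisfy $0<\cth\le\coff\le\gmax$ and $\cth<\gmax$, with $\coff=\gmax$ if and only if $\Ub(1)=0$. Moreover, $\cth$ is the largest $c$ such that
\begin{equation}\label{eq:published}
(1-c/\gmin)\,\Ub(0)\ \ge\ (1-\alpha)\,\Ub(p)
\quad\text{for all feasible $(\alpha,p)$ with }\alpha\le c/\gmin.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. The idea is that the platform chooses from a menu on which item $p$ is worth $\Ub(p)$ and costs $cK(p)$. Full sharing is the most expensive item, so once it stops being optimal, raising $c$ cannot bring it back. Full privacy is the cheapest, so once it is optimal it stays optimal. In between, the platform must choose a mixed strategy, and users who mix are indifferent.

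\paragraph{Comparison to the published statement}
Condition \eqref{eq:published} is the definition of $\cth$ in \citet{kang} with its denominators cleared. Items~1 and~3 therefore contain their first and third regimes. They state the middle regime for $\cth<c<\gmax$. This is our range when $\Ub(1)=0$, as in their worked example. When $\Ub(1)>0$, item~1 shows that their claim fails for $\coff<c<\gmax$, so the change of boundary is necessary.

They also call the middle-regime $\alpha^*$ the ``minimizing'' share with an equilibrium in $\gamma^{-1}(c/\alpha)$. This cannot mean the smallest share on the whole curve, $c/\gmax$, which sustains $p=1$ and differs from the optimum in their example. It can mean the optimizing share on the curve, or the least share that sustains the optimal strategy. Item~2 proves both.

\paragraph{Comparison to the published proof}
The original argument has four stages. It expresses equilibria as minimizers of a sum of squared regrets, following \citet{cheng}. It proves that $\gamma$ is monotone by studying the signs of differences of binomial probabilities. It inverts $\gamma$ to find the equilibrium in three cases. It then obtains $\cth$ from the intermediate value theorem.

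Our proof needs none of these stages. In place of the monotonicity of $\gamma$ it uses only that $\gamma$ is smallest at $p=0$, which holds term by term. Since the objective is affine in $c$, it is also immediate that full sharing stops being optimal only once, which continuity alone does not show.

\subsection{Mechanism Design: Private Users Send No Data}
Suppose $\rho_1'=0$. Let $u_k$ be the utility when $k$ users share, and let $d_k=u_{k+1}-u_k$. The expected marginal value of one user's data is
\[
m(p)=\E\,[d_B],\qquad B\sim\mathrm{Binomial}(N-1,\,1-p).
\]

\begin{proposition}\label{prop:closed}
If $\rho_1'=0$ and Assumptions~\ref{as:mono} and~\ref{as:dim} hold, then $K(p)=N(1-p)$ and
\[
\cth=u_N-u_{N-1},\qquad \coff=\gmax=u_1.
\]
For $\cth<c<\coff$ the optimal pair is unique: $p^*$ solves $m(p^*)=c$, and $\alpha^*=Nc(1-p^*)/\Ub(p^*)$.
\end{proposition}

The proof is in Appendix~\ref{app:closed}. In expectation the platform repays exactly the users' privacy costs, so it buys data until the marginal value falls to $c$.

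\paragraph{Example: Mean Estimation} The two-user example of \citet{kang} has $(u_0,u_1,u_2)=(0,\frac23,1)$, so the thresholds are $\frac13$ and $\frac23$. Here $m(p)=(1+p)/3$ and $\Ub(p)=(1-p)(3+p)/3$. In the middle regime we get $p^*=3c-1$ and $\alpha^*=6c/(3c+2)$, which matches their calculation.

\subsection{Considering a Private Option That Has Value}\label{sec:counter}
Take $N=2$, $\mathcal E=\{1,2\}$ and $U(\brho)=f(\rho_1+\rho_2)$, where $f$ takes the values $0,4,7,9,10$ at $0,1,2,3,4$. Both assumptions hold because $f$ is strictly increasing and strictly concave. We have
\[
\Ub(p)=10-2p-p^2,\qquad \gamma(p)=2+p/2,\qquad \gmax=5/2.
\]
Since
\[
\gamma(p)\bigl(\Ub(p)-\Ub(1)\bigr)=6-\tfrac52p-3p^2-\tfrac12p^3\le\tfrac35\,\Ub(p),
\]
with equality at $p=0$, we get $\coff=\frac35$. At $c=\frac35$ both $p=0$ and $p=1$ are optimal, so $\cth=\frac35$ too. The platform jumps from full sharing to no payments, whereas the published statement predicts indifferent users for all $c\in(\frac35,\frac52)$. At $c=2$, for instance, indifference requires $\alpha\ge\frac45$ and leaves the platform at most $2$, while $\alpha=0$ leaves it $7$.

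\section{Conclusion}
The three regimes arise because full sharing is the most expensive behavior to sustain, full privacy is the cheapest, and all prices are proportional to the privacy sensitivity. This view gives a short proof and exact thresholds. With unequal sensitivities, one share must satisfy several different incentive conditions at once, and we leave that case to future work.

\appendix
\section{Missing Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The two extremes} By \eqref{eq:phi}, $\gamma(p)=\sum_S w_S\,\E[\Delta_iU(\brho_S)]$. By the two assumptions, each $\Delta_iU(\brho_S)$ is positive, and is smallest exactly when nobody in $S$ is private. Hence $0<\gamma(0)=\gmin<\gmax$. By Assumption~\ref{as:mono}, $U$ has its unique maximum on $\mathcal E^N$ when all users share, and its unique minimum when all are private. So for $0<p<1$,
\begin{equation}\label{eq:order}
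0\le\Ub(1)<\Ub(p)<\Ub(0),\qquad\text{and therefore}\qquad 0=K(1)<K(p)<K(0).
\end{equation}

\paragraph{The price of a strategy} When the others play $p$, a user gains $\alpha\gamma(p)-c$ by sharing instead of staying private. Thus $\alpha$ sustains $p$ if and only if
\begin{equation}\label{eq:ne}
p<1\ \Rightarrow\ \alpha\gamma(p)\ge c,
\qquad\qquad
p>0\ \Rightarrow\ \alpha\gamma(p)\le c.
\end{equation}
These conditions define a closed subset of $[0,1]^2$ containing $(\alpha,p)=(0,1)$, so an optimal pair exists. The least $\alpha\ge0$ satisfying \eqref{eq:ne} is $c/\gamma(p)$ if $p<1$, and $0$ if $p=1$. It leaves the platform
\[
\Pi(p)=\Ub(p)-cK(p).
\]
A larger share leaves no more, and strictly less if $p<1$. If the least share exceeds $1$, then $\Pi(p)<0\le\Pi(1)$, so the cap $\alpha\le1$ excludes no maximizer. The optimal strategies $p^*$ are therefore exactly the maximizers of $\Pi$ on $[0,1]$.

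\paragraph{The three regimes} By \eqref{eq:order}, the denominators in \eqref{eq:thresholds} are positive. Clearing them gives
\begin{equation}\label{eq:iff}
\Pi(0)\ge\Pi(p)\ \text{ for all }p>0\iff c\le\cth,
\qquad
\Pi(1)\ge\Pi(p)\ \text{ for all }p<1\iff c\ge\coff,
\end{equation}
and a strict inequality for $c$ makes the corresponding inequalities for $\Pi$ strict. This proves items~1 and~3. If $\cth<c<\coff$, neither endpoint maximizes $\Pi$. Then $0<p^*<1$, and \eqref{eq:ne} forces $\alpha^*\gamma(p^*)=c$. This proves item~2.

\paragraph{The thresholds} Every least share is at most $c/\gmin$, so the pairs in \eqref{eq:published} include an optimal one. The left side of \eqref{eq:published} is $\Pi(0)$. Hence \eqref{eq:published} says that $0$ maximizes $\Pi$, which by \eqref{eq:iff} means $c\le\cth$.

The second ratio in \eqref{eq:thresholds} equals $\gamma(p)\bigl(1-\Ub(1)/\Ub(p)\bigr)$, and its value at $p=0$ is the value of the first ratio at $p=1$. Therefore
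\[
\cth\ \le\ \gmin\Bigl(1-\frac{\Ub(1)}{\Ub(0)}\Bigr)\ \le\ \coff\ \le\ \gmax\Bigl(1-\frac{\Ub(1)}{\Ub(0)}\Bigr).
\]
This gives $\cth<\gmax$, and also $\coff<\gmax$ if $\Ub(1)>0$. If $\Ub(1)=0$, then $\coff=\sup_{p<1}\gamma(p)=\gmax$.

Finally, user $1$ is private with probability $p$, so $\Ub(0)-\Ub(p)\ge\delta p$, where $\delta=\Ub(0)-U(\rho_1',\rho_2',\dots,\rho_2')>0$. Since $\Ub/\gamma$ is smooth on $[0,1]$, it has a Lipschitz constant $M\ge K(0)$, and then $K(0)-K(p)\le Mp$ on $(0,1]$. Thus $\cth\ge\delta/M>0$. \hfill\qed

\paragraph{Remark (not used above)} For $c>0$, a share sustains only one strategy, so optimizing over pairs in \eqref{eq:problem} is the same as optimizing over $\alpha$ with the equilibrium $p^*(\alpha)$ of \citet{kang}. To see this, take independent uniform $\xi_j\in[0,1]$ and make user $j$ private when $\xi_j\le p$. Raising $p$ only adds private users, and does so with positive probability, so $\gamma$ is strictly increasing by Assumption~\ref{as:dim}. Two equilibria $p<p'$ would give $\alpha\gamma(p)\ge c\ge\alpha\gamma(p')$ by \eqref{eq:ne}, which is impossible.

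\subsection{Proof of Proposition~\ref{prop:closed}}\label{app:closed}
A user at level $0$ has $\phi_i=0$, so $\E[\phi_i]=(1-p)\gamma(p)$. The $\phi_i$ add up to $U$, which gives $\Ub(p)=N(1-p)\gamma(p)$. Hence $K(p)=N(1-p)$.

Expected utility is affine in each user's probability of being private, with slope $-m(p)$ when the others play $p$. By the chain rule $\Ub'(p)=-Nm(p)$, so
\[
\Pi'(p)=N\bigl(c-m(p)\bigr).
\]
In the same way, $m'(p)=(N-1)\,\E[d_{B'}-d_{B'+1}]$ with $B'\sim\mathrm{Binomial}(N-2,1-p)$. This is positive by Assumption~\ref{as:dim}, so $\Pi$ is strictly concave. Its maximizer is $0$ exactly when $c\le m(0)=u_N-u_{N-1}$, and is $1$ exactly when $c\ge m(1)=u_1$. By \eqref{eq:iff} these two values are $\cth$ and $\coff$, and $\coff=\gmax$ because $\Ub(1)=0$. Between them the maximizer solves $m(p^*)=c$, and $\alpha^*=c/\gamma(p^*)=Nc(1-p^*)/\Ub(p^*)$. \hfill\qed

\subsection{Proof of Proposition~\ref{prop:shapley}}\label{app:shapley}
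The weight $w_S$ is the probability that $S$ is the set of predecessors of $i$ in a uniformly random ordering of the users. In each ordering the marginal contributions telescope to $U(\brho)$, so $\alpha\phi$ satisfies (ii). Properties (i) and (iii) are clear from the same description.

For uniqueness, let $P=\{i:\rho_i\ne0\}$. For nonempty $T\subseteq P$, let $U_T(\bsig)$ be $1$ if $\sigma_j\neq0$ for all $j\in T$, and $0$ otherwise. For any real $b$, properties (i) and (ii) force the payments for $bU_T$ to be $\alpha b/|T|$ on $T$ and zero elsewhere. Given $U$, choose numbers $b_T$ by induction on $|T|$ so that $\sum_{\emptyset\ne T\subseteq S}b_T=U(\brho_S)$ for all $S\subseteq P$. The remainder $U-\sum_Tb_TU_T$ vanishes at every $\brho_S$, so by (i) it pays nothing. Property (iii) now determines the payments for $U$. \hfill\qed

\end{document}
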